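# The Exact Price of Training an Integer Linear Program on Its Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective of an integer linear program (ILP) is often learned from contexts and optimal decisions by training on the linear relaxation and calling an exact solver only at test time. We determine what this shortcut costs. For every ILP and every cost model with $k$ linear parameters, a polynomial-time procedure that solves only the relaxation attains regret at most $k/2$ times the integrality gap, plus any $\varepsilon>0$. The factor $k/2$ is optimal for every $k$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, whatever architecture, loss or relaxation is used. For large models, a Jacobian-free update attains the factor $n-1$, where $n$ is the number of variables, and this is asymptotically optimal up to a factor of two. The same update has regret $O(\sqrt I)$ on knapsack problems with $I$ items. In contrast, minimizing the $\ell_2$ loss through a quadratically regularized relaxation attains no finite factor.

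## 1 Introduction

Routing, scheduling and packing decisions are commonly made by solving

$$x^\star(d)\in\operatorname*{arg\,min}_{x\in\mathcal X}\ w(d)^\top x, \tag{1}$$

where $\mathcal X$ is the feasible set of an ILP and the cost $w(d)$ depends on an observed context $d$. Suppose that $w$ is unknown and that only past pairs $(d,x^\star(d))$ are recorded. One then fits a model $w_\Theta$ and hands its predictions to a solver.

If the solver can be run on every training example, classical methods drive the regret to zero. For NP-hard problems this is expensive. A popular alternative is to train on the linear relaxation and keep the exact solver for test time. McKenzie, Wu Fung and Heaton (2024) showed how to train through relaxations with tens of thousands of variables. They noted that their justification for relaxing covers only totally unimodular constraints, although their knapsack experiments also worked well.

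One would hope that a small integrality gap implies small regret. The difficulty is that the gap concerns the *true* cost, while the solver is run on the *learned* cost. The solver may then return an integer point that never appeared in training and is very costly.

**Contribution.** We show that the integrality gap $\Gamma$ does control the regret, and we find the best possible factor.

▷ We give training procedures whose guarantees hold for every ILP and every context distribution, with no margin or rounding assumption (Section 4).

▷ We prove matching lower bounds for all polynomial-time learners (Section 5).

▷ We show that the $\ell_2$ loss through a quadratically regularized relaxation has no such guarantee (Proposition 2).

The table omits an arbitrarily small additive term. Its last column assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and OPT is the expected optimal cost.

| Cost model | Regret attained | Lower bound |
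|---|---|---|
| Linear, $k$ parameters | $\frac k2\Gamma$ | $\frac k2\Gamma$ |
| The same, with $\mathcal X$ independent of $d$ | $\frac k2\Gamma$ | $\frac{k-1}2\Gamma$ |
| Nonnegative combination of $k$ nonnegative costs | $\frac{k-1}2\mathrm{OPT}$ | $\frac{k-1}2\mathrm{OPT}$ |
| Linear, any number of parameters | $(n-1)\Gamma$ | $(\frac12-o(1))n\Gamma$ |
| A finite list of arbitrary models | $\frac{n-1}2\Gamma$ | $(\frac12-o(1))n\Gamma$ |

## 2 Preliminaries

**Tasks.** A context $d$ is drawn from an unknown distribution on strings of bounded length. It specifies, in rational numbers, a feature matrix $\Phi(d)\in\mathbb R^{n\times k}$ and a polytope

$$\mathcal C(d)=\{x\in\mathbb R^n: A(d)x=b(d),\ x\ge0\}.$$

The feasible set $\mathcal X(d)$ consists of the integer or binary points of $\mathcal C(d)$. Our upper bounds use only that it is a nonempty subset of at most exponential size, so slack variables need not be integral. We often suppress $d$.

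The model is $w_\Theta(d)=\Phi(d)\Theta$. This covers linear cost models and the last layer of a network. Except in Theorem 8, the true cost is $w=w_{\Theta^\star}$. We normalize so that $\|\Theta^\star\|\le1$ and $\|\Phi^\top x\|\le R/2$ on $\mathcal C$, with $R\ge1$ known.

**Regret and Integrality Gap.** A predictor $h$ maps contexts to cost vectors. At test time the solver returns a minimizer $\hat x_h(d)$ of $h(d)^\top x$ over $\mathcal X(d)$, breaking ties lexicographically. Define

$$r(h)=\mathbb E\big[w^\top(\hat x_h-x^\star)\big],\qquad \mathrm{OPT}=\mathbb E\big[w^\top x^\star\big],\qquad \Gamma=\mathrm{OPT}-\mathbb E\Big[\min_{x\in\mathcal C}w^\top x\Big].$$

Thus $\Gamma$ is the average gap of the true cost alone. It vanishes for totally unimodular constraints with integer right-hand side.

By linear programming (LP) duality there is a vector of *reduced costs* $s(d)\ge0$ with

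$$s^\top x=w^\top x-\min_{y\in\mathcal C}w^\top y\quad\text{for all }x\in\mathcal C.$$

It follows that

$$\Gamma=\mathbb E[s^\top x^\star],\qquad r(h)+\Gamma=\mathbb E[s^\top\hat x_h]. \tag{2}$$

**Definition 1.** An *efficient learner* receives $\varepsilon\in(0,1]$, draws independent pairs $(d,x^\star(d))$, and returns a predictor $h$. Training and evaluation of $h$ may be randomized. Both take time polynomial in $n$, $k$, $R$, $1/\varepsilon$ and the length of a context. The predictor need not belong to the model. The learner *attains the factor* $\alpha$ on a class of tasks if $\mathbb E\,r(h)\le\alpha\Gamma+\varepsilon$ for every task in the class and every $\varepsilon$.

**Quadratic Regularization.** Following the relaxation of Wilder et al. (2019), McKenzie et al. (2024) train with the objective

$$\mathcal L(\Theta)=\mathbb E\|x^\star-x_\Theta\|^2,\qquad x_\Theta=\operatorname*{arg\,min}_{x\in\mathcal C}\ w_\Theta^\top x+\gamma\|x\|^2 .$$

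Even its global minimizers attain no finite factor.

**Proposition 2.** *For every $\eta>0$ there is a task with $n=3$, $k=1$, a fixed feasible set and $\Gamma\le7\eta$, with the following property. For every $\gamma>0$, each $\Theta$ with $\mathcal L(\Theta)\le\inf\mathcal L+0.02$ has $r(w_\Theta)\ge1/25$.*

All proofs are in the appendices.

## 3 Related Works

**Decision-Focused Learning Without the Integer Solver.** Relaxations are used in training by Wilder et al. (2019), Mandi et al. (2020), Mandi and Guns (2020) and McKenzie et al. (2024). Tang and Khalil (2024) and Berden et al. (2025) use the geometry of the relaxation near $x^\star$. Wan and Liu (2026) prove guarantees for solver-free training when the cost vectors themselves are observed. We know of no earlier bound on the regret of the exact solver, learned from decisions through a relaxation, in terms of the integrality gap alone.

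**Structured Prediction with Relaxed Inference.** Kulesza and Pereira (2007) show that the perceptron can fail with LP inference. They and Martins et al. (2009) give risk bounds for relaxed inference, and Meshi et al. (2016) study when training makes a relaxation tight. Blondel (2019) proves consistency for unrestricted models. Sontag et al. (2010) address the worst-case intractability of fitting the weights, and obtain consistency without inference for sufficiently rich input distributions. Our lower bound applies to arbitrary predictors and identifies the optimal constant.

**Inverse Optimization.** With access to the forward problem, regret tends to zero (Collins, 2002; Abbeel and Ng, 2004; Syed and Schapire, 2007; Bärmann et al., 2017). Sharp rates appear in Fatemi et al. (2026) and Sakaue (2026). Theorems 6 and 8 reuse the perceptron and multiplicative-weights arguments from this literature. The new step is to replace the solver's answer with a computable vector that bounds every answer it could give.

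**Convex Geometry and Perturbation.** A weighted sum of $k$ nonnegative objectives gives a factor-$k$ approximation to their min–max (Aissi et al., 2009). The analogue for convex bodies is the Minkowski–Radon bound on the centroid (Grünbaum, 1963). Lemma 3 is a randomized counterpart with roughly half the constant, built on the regions of Macbeath (1952). Uniform perturbation of a linear objective comes from Kalai and Vempala (2005), and multiplicative perturbation is used by Dalle et al. (2022). Inequality (5) is a standard property of the analytic center (Sonnevend, 1986).

## 4 Training on the Relaxation

**A Geometric Inequality.** Let $\mathcal K\subset\mathbb R^m$ be a closed convex cone with nonempty interior. Let $g$ be a linear function that is positive on $\mathcal K\setminus\{0\}$. For $a\in\mathcal K$, put

$$M_a=\mathcal K\cap(a-\mathcal K),\qquad V(a)=\operatorname{vol}(M_a),\qquad V^*=\max_{a\in\mathcal K,\ g(a)=1}V(a).$$

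**Lemma 3.** *Suppose $g(a)=1$ and $V^*\le(1+\beta^2)V(a)$ for some $\beta\in[0,1]$. Let $z$ be uniform on $M_a$. For every Lipschitz $f:\mathbb R^m\to\mathbb R$ with $0\le f\le g$ on $\mathcal K$, and every $\sigma\in\mathcal K$,*

$$\mathbb E\big[\sigma^\top\nabla f(z)\big]\le\frac{(1+4\beta)m+1}{2}\,g(\sigma).$$

The distribution of $z$ depends on neither $f$ nor $\sigma$. Below, $f$ encodes the integer program, which we cannot solve, and $\sigma$ encodes the true cost, which we do not know.

**The Optimal Learner.** Define

$$G(\Theta)=\mathbb E\max_{x\in\mathcal C}w_\Theta^\top(x^\star-x),\qquad H(\Theta)=\mathbb E\max_{x\in\mathcal X}w_\Theta^\top(x^\star-x).$$

Both functions are convex, positively homogeneous and $R$-Lipschitz. They satisfy $0\le H\le G$ and $G(\Theta^\star)=\Gamma$. The function $G$ can be estimated by solving LPs.

The vector $\mathbb E[\Phi^\top(x^\star-\hat x_{w_\Theta})]$ is a subgradient of $H$ at $\Theta$. Hence

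$$r(w_\Theta)=-\Theta^{\star\top}\nabla H(\Theta)\quad\text{for almost every }\Theta. \tag{3}$$

Applying Lemma 3 to the epigraph of $G$ gives the following rule. Choose $\bar\Theta$ to maximize

$$\int\big(1-G(\Theta)-G(\bar\Theta-\Theta)\big)_+\,d\Theta,$$

and then draw $\Theta$ with density proportional to the integrand. Appendix A implements both steps with a single sample from a convex body.

**Theorem 4.** *There is an efficient learner that accesses the constraints only by linear optimization over $\mathcal C(d)$ and returns a vector $\Theta$ with*

$$\mathbb E\,r(w_\Theta)\le\frac k2\,\Gamma+\varepsilon .$$

For nonnegative costs, the same lemma bounds the normalized regret $r/\mathrm{OPT}$.

**Corollary 5.** *Suppose $\Phi\ge0$ and $\Theta^\star\ge0$. Then an efficient learner attains $\mathbb E\,r\le\frac{k-1}2\mathrm{OPT}+\varepsilon$. It draws each $\Theta_j$ independently and uniformly from $[0,1/\hat g_j]$, where $\hat g$ is an upper estimate of $\mathbb E[\Phi^\top x^\star]$.*

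These bounds grow with the size of the model. We next give a simpler method whose guarantee does not.

**The Forward Pass.** Fix weights $\pi_1,\dots,\pi_n>0$ with sum $\Pi$. For a training pair, the solver's answer lies in the *improving region*

$$\mathcal I=\{x\in\mathcal C:\ w_\Theta^\top x\le w_\Theta^\top x^\star\}.$$

Let $J$ be the set of coordinates that are not identically zero on $\mathcal I$. The forward pass computes the center

$$v=\operatorname*{arg\,max}_{x\in\mathcal I}\ \sum_{i\in J}\pi_i\log x_i. \tag{4}$$

First-order optimality gives

$$\sum_{i\in J}\pi_i\,\frac{x_i}{v_i}\le\Pi\quad\text{for all }x\in\mathcal I. \tag{5}$$

So $v$ controls every integer point that the solver might return.

**The Backward Pass.** The update is $\Phi^\top(v-x^\star)$. No derivative of (4) is needed.

> **Algorithm 1**
> 1. Set $\Theta_1=0$.
> 2. For $t=1,\dots,N$, draw a pair $(d_t,x_t^\star)$ and compute $v_t$ from (4) with $\Theta=\Theta_t$. Set $\Theta_{t+1}=\Theta_t+\Phi(d_t)^\top(v_t-x_t^\star)$.
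> 3. Return $\Theta_t$ for a uniformly random $t\le N$.

**Theorem 6.** *The output $\Theta$ of Algorithm 1 satisfies the following bounds, for any $k$.*

1. *If all $\pi_i=1$, then $\mathbb E\,r(w_\Theta)\le(n-1)\Gamma+nR/\sqrt N$.*
2. *If $s_i(d)x_i\le\pi_i$ for all $d$, all $i$ and all $x\in\mathcal X(d)$, then $\mathbb E\,r(w_\Theta)\le\sqrt{\Pi\,(\Gamma+R/\sqrt N)}$.*

When $\Pi=O(|\mathrm{OPT}|)$, part 2 bounds the normalized regret by a constant times the square root of the normalized gap. Knapsack problems are an example.

**Corollary 7.** *Consider a knapsack problem with $I$ items and $q$ capacity constraints. Suppose the sizes and true values lie in $[0,1]$, and every capacity is at least $\kappa I$ for a known $\kappa>0$. With suitable $\pi$ and $N\ge R^2$, Algorithm 1 has expected regret at most $(q+1+1/\kappa)\sqrt I$.*

**Nonlinear Models.** Linearity can be dropped if one is willing to enumerate the model class. The number of samples is logarithmic in the size of the class. For finite-precision networks it is therefore polynomial in the number of weights, although the running time is not.

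**Theorem 8.** *Suppose $w$ belongs to a known finite set $\mathcal W$ of arbitrary cost models. Suppose that the entries of their reduced costs, and of all feasible points, are at most $B$. There is a learner that uses $N$ pairs, solves $|\mathcal W|$ LPs per context, and attains*

$$\mathbb E\,r\le\frac{n-1}2\,\Gamma+n^2B^2\sqrt{\frac{2\ln|\mathcal W|}{N}}.$$

## 5 Matching Lower Bounds

**Theorem 9.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix any efficient learner and any $\varepsilon\in(0,1]$.*

1. *For every $k\ge1$ there is a task with $k$ parameters and $\Gamma=\frac1{k+1}$ on which $\mathbb E\,r\ge\frac k2\Gamma-\varepsilon$.*
2. *For every $k\ge2$ there is a task with $k$ parameters, a fixed feasible set, $\Phi\ge0$, $\Theta^\star\ge0$ and $\Gamma=\mathrm{OPT}=\frac1k$, on which $\mathbb E\,r\ge\frac{k-1}2\Gamma-\varepsilon$.*
3. *For an infinite sequence of $k$, the tasks in part 1 can be chosen with $n=(1+o(1))k$.*

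*In all these tasks the optimal decisions are unique, and the true cost is one of at most $k+1$ models known to the learner.*

Taking $\varepsilon$ small in parts 1 and 2 shows that the constants in Theorem 4 and Corollary 5 are exact. Part 3 shows that the constant in Theorem 8 is asymptotically exact. In those tasks $s$ is a coordinate vector and $\sqrt{n\Gamma}=1+o(1)$, so neither part of Theorem 6 can be improved by more than a factor of $2+o(1)$.

The idea is as follows. There are $m$ options, and the true cost penalizes only option $j$. In each context the feasible options are $j$ and one uniformly random option $a$, but feasibility is hard to decide. The demonstration always shows $a$, so the training data appear independent of $j$. At test time the learner cannot tell the two options apart, and the solver picks the wrong one half the time. The regret is $\frac{m-1}{2m}$, while the gap is $\frac1m$.

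## 6 Conclusions

Training on a relaxation can be justified for every ILP. The price is an amplification of the integrality gap, by exactly $k/2$ for $k$ parameters and by at most $n-1$ for a linear model of any size.

The lower bounds use specially constructed ILPs and distributions, and Corollary 7 shows that structured problems can behave better. The learner of Theorem 4 runs in polynomial time but is not meant to be practical, and we have not tested Algorithm 1 numerically. Two constants remain open. For a fixed feasible set, the factor lies between $(k-1)/2$ and $k/2$. For linear models with $k\gg n$, it lies between $(\frac12-o(1))n$ and $n-1$.

## Appendix A: Proofs

### Proposition 2: the regularized $\ell_2$ loss attains no finite factor

*Proof.* Let $\mathcal C=\{x\ge0:x_1+x_2+2x_3=1\}$, so that $\mathcal X=\{e_1,e_2\}$. Let $w_\Theta(d)=\Theta d$ and $\Theta^\star=1$. The context is $\eta(7,9,1)$ with probability $24/25$, and $(0,1,1)$ otherwise. In both cases $x^\star=e_1$. The two gaps are $6.5\eta$ and $0$.

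For the first context put $\tau=\Theta\eta/(2\gamma)$. The optimality conditions give

$$x_\Theta=\big((\lambda-7\tau)_+,\ (\lambda-9\tau)_+,\ (2\lambda-\tau)_+\big),$$

with $\lambda$ chosen to make this point feasible.

If $\Theta\ge0$, its coordinates satisfy $x_3\ge2x_1\ge2x_2$, so $x_1\le1/5$ and $x_3\ge1/3$. Hence

$$\mathcal L(\Theta)\ge\tfrac{24}{25}\big(\tfrac{16}{25}+\tfrac19\big)>0.72.$$

If $\tau=-1/15$, then $\lambda=-1/30$ and $x_\Theta=(\frac{13}{30},\frac{17}{30},0)$. The squared diameter of $\mathcal C$ is $2$, so

$$\inf\mathcal L\le\tfrac{24}{25}\cdot2\big(\tfrac{17}{30}\big)^2+\tfrac2{25}<0.70.$$

Thus every $\Theta$ within $0.02$ of optimal is negative. The solver then returns $e_2$ in both contexts, and the second context contributes regret $1/25$. ∎

### Lemma 3: the average derivative over $M_a$

*Proof.* Assume $\sigma\ne0$. Let $Q$ be the orthogonal projection of the convex body $M_a$ onto $\sigma^\perp$. Let $\nu$ be $\|\sigma\|$ times Lebesgue measure on $\sigma^\perp$. Above each $y\in Q$, the body is a segment from $z^-(y)$ to $z^+(y)=z^-(y)+\lambda(y)\sigma$, with $\lambda(y)\ge0$. Then $V(a)=\int_Q\lambda\,d\nu$.

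Put $I^\pm=\int_Qg(z^\pm)\,d\nu$. Integrating along the segments and using $0\le f\le g$,

$$\int_{M_a}\sigma^\top\nabla f=\int_Q\big(f(z^+)-f(z^-)\big)\,d\nu\le I^+ .$$

By linearity of $g$, we have $I^+-I^-=g(\sigma)V(a)$. The reflection $z\mapsto a-z$ maps $M_a$ to itself and exchanges upper and lower endpoints. The map it induces on $Q$ preserves $\nu$. Hence $I^++I^-=g(a)\nu(Q)=\nu(Q)$, and therefore

$$\mathbb E\big[\sigma^\top\nabla f(z)\big]\le\frac12\Big(\frac{\nu(Q)}{V(a)}+g(\sigma)\Big). \tag{6}$$

It remains to bound $\nu(Q)$. Since $\sigma\in\mathcal K$, we have $M_a+[0,\tau]\sigma\subseteq M_{a+\tau\sigma}$ for every $\tau>0$. The left side has volume $V(a)+\tau\nu(Q)$, and $V$ is homogeneous of degree $m$. So

$$V(a)+\tau\nu(Q)\le\big(1+\tau g(\sigma)\big)^mV^*\le\big(1+\tau g(\sigma)\big)^m(1+\beta^2)V(a).$$

If $\beta=0$, let $\tau\to0$. Otherwise take $\tau=\beta/(m\,g(\sigma))$ and use $e^\beta(1+\beta^2)\le1+\beta+4\beta^2$. In both cases,

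$$\nu(Q)/V(a)\le(1+4\beta)\,m\,g(\sigma).$$

Substituting into (6) proves the lemma. ∎

### Theorem 4: the factor $k/2$

We use the following sampling theorem (Dyer et al., 1991; Kannan et al., 1997). Suppose a convex body is given by a membership oracle, contains a known ball of radius $\rho_1$, and lies in a known ball of radius $\rho_2$. Then its uniform distribution can be sampled to total variation error $\beta$ in time polynomial in the dimension, $\rho_2/\rho_1$ and $1/\beta$.

*Proof.* Set $m=k+1$, $\delta=\varepsilon/(2k)$ and $\beta=\varepsilon/(32kR)$.

*Step 1: estimation.* Let $G_N$ be the empirical version of $G$ on $N$ pairs. Each summand is $R$-Lipschitz and takes values in $[0,R]$ on the unit sphere. Apply Hoeffding's inequality on a $\delta/(4R)$-net of the sphere. For polynomially large $N$, with probability at least $1-\beta$, we get $|G_N(\Theta)-G(\Theta)|\le\delta\|\Theta\|$ for all $\Theta$.

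Put $\hat G=G_N+\delta\|\cdot\|$. On this event,

$$G\le\hat G\quad\text{and}\quad\hat G(\Theta^\star)\le\Gamma+2\delta. \tag{7}$$

In all cases, $\delta\|\Theta\|\le\hat G(\Theta)\le2R\|\Theta\|$.

*Step 2: regret.* Take

$$\mathcal K=\{(\Theta,t):t\ge\hat G(\Theta)\},\quad g(\Theta,t)=t,\quad f(\Theta,t)=t-H(\Theta),\quad\sigma=(\Theta^\star,\hat G(\Theta^\star)).$$

Under (7) we have $0\le f\le g$ on $\mathcal K$. By (3), $\sigma^\top\nabla f=\hat G(\Theta^\star)+r(w_\Theta)$ almost everywhere.

Let $\mathcal S=\mathcal K\cap\{g=1\}$, and call $a\in\mathcal S$ *good* if $V^*\le(1+\beta^2)V(a)$. If $a$ is good and $(\Theta,t)$ is uniform on $M_a$, then Lemma 3 gives

$$\mathbb E\,r(w_\Theta)\le\Big(\frac k2+2\beta m\Big)(\Gamma+2\delta). \tag{8}$$

*Step 3: sampling.* For an integer $L$, consider the convex body

$$\mathcal B=\big\{(\bar\Theta,\Theta_1,t_1,\dots,\Theta_L,t_L):\ \hat G(\Theta_l)\le t_l\le1-\hat G(\bar\Theta-\Theta_l)\ \text{ for all }l\big\}.$$

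The learner samples a point of $\mathcal B$ and returns $\Theta_1$.

With $a=(\bar\Theta,1)$, the constraints say that each $(\Theta_l,t_l)$ lies in $M_a$. Under the uniform distribution, $a$ therefore has density proportional to $V(a)^L$ on $\mathcal S$. Given $a$, the pair $(\Theta_1,t_1)$ is uniform on $M_a$.

Let $a^*$ attain $V^*$, and put $u=\beta^2/(8m)$. The set $(1-u)a^*+u\mathcal S$ occupies a fraction $u^k$ of $\mathcal S$. For $a$ in this set we have $M_a\supseteq(1-u)M_{a^*}$, so $V(a)\ge(1-\beta^2/8)V^*$. Consequently,

$$\Pr[a\text{ is not good}]\le u^{-k}\big[(1+\beta^2)(1-\beta^2/8)\big]^{-L}\le u^{-k}(1+\beta^2/2)^{-L}.$$

This is at most $\beta$ for some $L=O(k\beta^{-2}\log(k/\beta))$.

Membership in $\mathcal B$ is decided by solving $2LN$ LPs. The body contains the ball of radius $1/(10R)$ around the point with $\bar\Theta=\Theta_l=0$ and $t_l=1/2$. It lies in the ball of radius $\sqrt{2L+1}/\delta$ around the origin. Hence it can be sampled to error $\beta$ in polynomial time.

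Finite precision is harmless. For a fixed $d$, the solver's answer changes only when $\Theta$ crosses one of at most $|\mathcal X(d)|^2$ hyperplanes. Under the uniform distribution, $\Theta_1$ has norm at most $1/\delta$ and at most exponentially large density. Rounding it to polynomially many bits therefore changes the answer with probability at most $\beta$.

*Step 4: conclusion.* Estimation, goodness of $a$, sampling and rounding each fail with probability at most $\beta$. The regret on any context is at most $R$ in absolute value. Using (8) and $\Gamma+2\delta\le2R$,

$$\mathbb E\,r\le\frac k2\Gamma+k\delta+8\beta kR+8\beta R\le\frac k2\Gamma+\varepsilon.\qquad∎$$

### Corollary 5: nonnegative costs

*Proof.* Let $\mu=\mathbb E[\Phi^\top x^\star]$. Let $\hat g$ be the empirical mean of $\Phi^\top x^\star$ with $\delta>0$ added to each entry. With polynomially many pairs, $\mu_j\le\hat g_j\le\mu_j+2\delta$ for all $j$, except with probability $\varepsilon/(2R)$.

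On this event, take $\mathcal K=\mathbb R^k_{\ge0}$, $g(\Theta)=\hat g^\top\Theta$ and $f(\Theta)=\mathbb E\min_{x\in\mathcal X}w_\Theta^\top x$. Then $0\le f\le g$ on $\mathcal K$. Each $M_a$ is a box, and its volume on $\{g=1\}$ is largest at $a_j=1/(k\hat g_j)$. Rescaling $\Theta$ does not affect the solver, so Lemma 3 applies with $\beta=0$ and $\sigma=\Theta^\star$.

As in (3), $\Theta^{\star\top}\nabla f(\Theta)=\mathrm{OPT}+r(w_\Theta)$ almost everywhere. Thus

$$\mathrm{OPT}+\mathbb E\,r\le\frac{k+1}2\big(\mathrm{OPT}+2\delta\sqrt k\big).$$

Take $\delta=\varepsilon/(2(k+1)\sqrt k)$. ∎

### Theorem 6: bounds independent of $k$

*Proof.* Put $\Delta_t=\Phi(d_t)^\top(v_t-x_t^\star)$, so that $\|\Delta_t\|\le R$. Since $v_t$ lies in the improving region, $\Theta_t^\top\Delta_t\le0$. Hence $\|\Theta_{N+1}\|^2\le NR^2$, and

$$\sum_{t=1}^Nw(d_t)^\top(v_t-x_t^\star)=\Theta^{\star\top}\Theta_{N+1}\le R\sqrt N.$$

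Write $s_t=s(d_t)$. Averaging over the data and a uniform $t$ gives

$$\mathbb E[s_t^\top v_t]\le\Gamma+R/\sqrt N. \tag{9}$$

Let $\hat x_t$ be the solver's answer for the cost $w_{\Theta_t}(d_t)$. The algorithm never computes this point. It lies in the improving region, because $x_t^\star$ is feasible. Since $\Theta_t$ is independent of $d_t$, equation (2) gives $\mathbb E\,r+\Gamma=\mathbb E[s_t^\top\hat x_t]$.

For part 1, inequality (5) gives $\hat x_t\le nv_t$ in every coordinate. As $s_t\ge0$, the claim follows from (9).

For part 2, drop the index $t$. By Cauchy–Schwarz, the assumption $s_i\hat x_i\le\pi_i$, and (5),

$$(s^\top\hat x)^2\le(s^\top v)\sum_{i\in J}\frac{s_i\hat x_i^2}{v_i}\le(s^\top v)\sum_{i\in J}\frac{\pi_i\hat x_i}{v_i}\le\Pi\,s^\top v.$$

Jensen's inequality and (9) finish the proof. ∎

The center need not be exact. Any $v'\in\mathcal I$ with $v'\ge v/(1+\beta)$ loses at most a factor $1+\beta$ in both bounds on $\mathbb E\,r+\Gamma$. Such a point can be found in polynomial time by convex programming.

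### Theorem 8: arbitrary finite classes

*Proof.* Let $s_u(d)$ be the reduced costs of the model $u\in\mathcal W$. Given a probability vector $p$ on $\mathcal W$, put $\bar s=\sum_up_us_u(d)$. The predictor draws $\xi$ uniformly from $[0,1]^n$ and outputs the cost with entries $\xi_i\bar s_i$.

Fix $d$, and let $f(\xi)=\min_{x\in\mathcal X}\sum_i\xi_i\bar s_ix_i$. On the cube, $0\le f(\xi)\le\sum_i\xi_i\bar s_ix_i^\star$. Also $\partial_if=\bar s_i\hat x_i$ almost everywhere. Integrating in $\xi_i$ gives

$$\bar s_i\,\mathbb E_\xi[\hat x_i]\le\mathbb E[f\mid\xi_i=1]\le\tfrac12\big(\bar s^\top x^\star+\bar s_ix_i^\star\big).$$

Define

$$v_i=\min\Big\{B,\ \frac{\bar s^\top x^\star+\bar s_ix_i^\star}{2\bar s_i}\Big\},$$

with $v_i=B$ if $\bar s_i=0$. This vector is computable from the training pair. It satisfies $\mathbb E_\xi\hat x\le v$ and $\bar s^\top v\le\frac{n+1}2\bar s^\top x^\star$.

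On each training pair, give model $u$ the gain $s_u^\top\big(v-\frac{n+1}2x^\star\big)$, and update $p$ by exponential weights. The gains lie in $[-n^2B^2,n^2B^2]$, and their $p$-average is nonpositive in every round. By the standard bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), the mean gain of each model over $N$ rounds is at most $n^2B^2\sqrt{2\ln|\mathcal W|/N}$.

Return the vector $p$ used in a uniformly random round. It is independent of that round's pair. Applying the bound to the true model and using (2) gives the theorem. ∎

### Theorem 9: lower bounds

A *formula* on $\ell$ variables is a set of clauses. Each clause is an ordered triple of literals, with repetitions allowed. We encode a formula by its indicator vector of length $8\ell^3$. The next lemma is a standard minimax argument, as in Nisan's proof of the hard-core lemma (Impagliazzo, 1995).

**Lemma 10.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $p$ be a positive polynomial. For infinitely many $\ell$ there are distributions $\mathcal Y$ on uniquely satisfiable formulas and $\mathcal N$ on unsatisfiable formulas that no circuit of size $p(\ell)$ distinguishes with advantage greater than $1/p(\ell)$.*

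*Proof.* Suppose this fails for all large $\ell$. Consider the game in which one player picks a circuit $C$ of size at most $p(\ell)+1$. The other picks a uniquely satisfiable $\phi$ and an unsatisfiable $\phi'$. The payoff is $C(\phi)-C(\phi')$.

Every mixed strategy of the second player has a response with payoff above $1/p(\ell)$. By the minimax theorem, some distribution on circuits has payoff at least $1/p(\ell)$ against every pair. By Hoeffding's inequality, some list of $O(p(\ell)^2\ell^3)$ circuits estimates its acceptance probability on every formula to within $1/(3p(\ell))$. Thresholding their average gives a polynomial-size circuit that separates uniquely satisfiable formulas from unsatisfiable ones.

Valiant and Vazirani (1986) give a randomized reduction that keeps unsatisfiable formulas unsatisfiable and makes satisfiable ones uniquely satisfiable with inverse-polynomial probability. The usual conversion to 3-CNF preserves the number of solutions. Repeating the reduction and fixing its coins (Adleman, 1978) yields $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. ∎

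*Proof of Theorem 9.* We begin with part 1. Let $m=k+1$, and take $\ell,\mathcal Y,\mathcal N$ from Lemma 10 for a polynomial $p$ chosen below.

*The ILP.* A context is a list of formulas $(\phi_1,\dots,\phi_m)$. The variables are $u\in\mathbb R^m_{\ge0}$ and $\psi\in[0,1]^\ell$. For a clause $\chi$, let $T_\chi(\psi)$ be the affine function that counts its true literals. The constraints are

$$\sum_iu_i=1,\qquad T_\chi(\psi)\ge\sum_i\phi_{i\chi}u_i\quad\text{for every clause }\chi.$$

After adding slack variables, $n=m+O(\ell^3)$. The integer points correspond bijectively to pairs $(i,\psi)$ in which $\psi$ satisfies $\phi_i$.

The model is $w_\Theta^\top x=k\sum_{i\le k}\Theta_iu_i$. The choice $\Theta=e_j/k$ gives the cost $u_j$ for $j\le k$. The choice $\Theta=-\mathbf 1/k$ gives $u_m-1$. The additive constant affects neither regret nor gap, so we treat the $m$ costs as $u_1,\dots,u_m$. We may take $R=2k$.

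*The tasks.* In task $j$ the true cost is $u_j$. To generate a context, draw $a$ uniformly from $\{1,\dots,m\}$. Independently draw $\phi_i$ from $\mathcal Y$ for $i\in\{a,j\}$, and from $\mathcal N$ for all other $i$.

The only integer points are $y_a$ and $y_j$, which correspond to the unique satisfying assignments. If $a\ne j$, they cost $0$ and $1$. If $a=j$, they coincide and cost $1$. So $x^\star=y_a$ is always the unique optimum, and its expected cost is $1/m$.

The point $\psi=\frac12\mathbf 1$ satisfies the relaxed constraints for every $u$ in the simplex. The LP value is therefore $0$, and $\Gamma=1/m$.

*A checkable error event.* For a test context from task $j$, let $E$ be the event that $a\ne j$ and that $(h(d)^\top y_j,\,y_j)$ precedes $(h(d)^\top y_a,\,y_a)$ lexicographically. On $E$ the solver does not return $y_a$, so $\mathbb E\,r\ge\Pr[E]$. Given $y_a$ and $y_j$, deciding $E$ requires no solver.

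*Null training data.* Generate null pairs in the same way, except that only $\phi_a$ is drawn from $\mathcal Y$. Their label is $y_a$, and their distribution does not depend on $j$. On all data we stop the learner at its time bound, and replace any invalid prediction by $0$.

Train on null pairs, and test on task $j$ for a uniformly random $j$. Conditioned on $a\ne j$, exchanging $a$ and $j$ preserves the distribution of the context and exchanges the two integer points. Hence

$$\Pr[E]=\frac12\Pr[a\ne j]=\frac{m-1}{2m}.$$

Fix a $j$ for which the probability is at least this large.

*Replacing the training data.* Change the $N$ training pairs from null pairs to task-$j$ pairs, one at a time. If the pair being changed has $a=j$, nothing changes. Otherwise its formula $\phi_j$ is drawn from $\mathcal Y$ instead of $\mathcal N$.

Fix all other random choices, including the test context and the learner's coins. Hardwire the satisfying assignments of all other formulas drawn from $\mathcal Y$. The indicator of $E$ is then computed from $\phi_j$ by a circuit: the label of the changed pair needs only the satisfying assignment of $\phi_a$, and $E$ compares two hardwired points.

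The size of this circuit is bounded by a polynomial in $\ell$ that does not depend on $\mathcal Y$ or $\mathcal N$. Choose $p$ to exceed both this bound and $N/\varepsilon$. Each change then alters $\Pr[E]$ by at most $\varepsilon/N$. On task $j$ we obtain

$$\mathbb E\,r\ge\frac{m-1}{2m}-\varepsilon=\frac k2\Gamma-\varepsilon.$$

This proves part 1.

*Part 3.* Take $m=\ell^4$. All sizes remain polynomial in $\ell$, so the same argument applies, and $n=m+O(\ell^3)=(1+o(1))k$.

*Part 2.* Take $m=k$ and move the formulas into the objective. Add variables $z_{i\chi}\in[0,1]$, and replace the clause constraints by

$$T_\chi(\psi)\ge u_i+z_{i\chi}-1\quad\text{for all }i,\chi.$$

The feasible set no longer depends on $d$. Let the $j$-th column of $\Phi(d)$ represent the cost

$$u_j+2\sum_{i,\chi}|z_{i\chi}-\phi_{i\chi}|.$$

This is a nonnegative linear function of $u$, $z$ and the slacks $1-z$. In task $j$ let $\Theta^\star=e_j$. The bound $R$ is polynomial in $\ell$.

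The integer points with $z=\phi$ are $y_a$ and $y_j$, with the same costs as before. Every other integer point costs at least $2$. So $y_a$ is again the unique optimum, and every other answer has regret at least $1$. The LP value is still $0$, which gives $\Gamma=\mathrm{OPT}=1/k$.

Each label is computable from the context, the index $a$ and the satisfying assignment of $\phi_a$. The argument above therefore gives $\mathbb E\,r\ge\frac{k-1}{2k}-\varepsilon$. ∎

## Appendix B: Derivation for the Knapsack Problem

*Proof of Corollary 7.* Let $S\in[0,1]^{q\times I}$ contain the sizes, $c$ the capacities, and $\omega\in[0,1]^I$ the true values. In standard form the variables are $x$, $y=c-Sx$ and $z=\mathbf 1-x$. The cost is $-\omega^\top x$.

Let $P\le I$ be the maximum value of the relaxation. There is an optimal dual solution $\lambda\ge0$, $\mu=(\omega-S^\top\lambda)_+$ with $P=\lambda^\top c+\mathbf 1^\top\mu$. At every point of the relaxation,

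$$P-\omega^\top x=(S^\top\lambda-\omega)_+^\top x+\lambda^\top y+\mu^\top z.$$

The coefficients on the right are the reduced costs.

From $\lambda^\top c\le I$ we get $\sum_j\lambda_j\le1/\kappa$ and $\lambda_jy_j\le I$. Also $\mu_i\le1$. So part 2 of Theorem 6 applies with weight $1/\kappa$ on each $x_i$, weight $1$ on each $z_i$, and weight $I$ on each $y_j$. These weights sum to $\Pi=(q+1+1/\kappa)I$.

An optimal vertex of the relaxation has at most $q$ fractional items. Discarding them gives a feasible selection and loses value at most $q$, so $\Gamma\le q$. For $N\ge R^2$ we conclude that

$$\mathbb E\,r\le\sqrt{(q+1+1/\kappa)\,I\,(q+1)}\le(q+1+1/\kappa)\sqrt I.\qquad∎$$
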